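\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[body={16cm,24cm},top=3cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\title{Joint sparse recovery from $k+k/r$ measurements:\\ the exact threshold and the equivalence of $l_{2,p}$- and $l_{2,0}$-minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the worst case, recovering $r$ linearly independent vectors with a common support of size $k$ takes $2k-r+1$ measurements of each vector. We show that the number drops to $k+\lceil k/r\rceil$ when neighbouring nonzero rows of the unknown matrix are quantitatively independent. The support and the sizes of the rows remain arbitrary. No matrix and no decoder can use fewer measurements. An explicit Vandermonde matrix attains the bound, and for this matrix $l_{2,p}$-minimization is equivalent to $l_{2,0}$-minimization for all $p$ up to an explicit $p^*$. With $\eps n$ further measurements, where $n$ is the length of the vectors, we construct sparse matrices for which $p^*$ does not depend on the dimensions. For these matrices a deterministic algorithm recovers the signal with bounded noise amplification, in $O(n)$ operations per bit of accuracy.
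\end{abstract}
\textbf{keywords:} joint sparse recovery, multiple measurement vectors, $l_{2,p}$-minimization, Vandermonde matrix, expander graph

\section{INTRODUCTION}

Source localization and many other sensing tasks produce $r$ sparse vectors with a common support, all observed through one matrix $A\in\R^{m\times n}$. Let these vectors be the columns of $X\in\R^{n\times r}$ and let $B=AX$. The multiple measurement vector (MMV) problem asks for $X$ given $A$ and $B$. Its basic model is $l_{2,0}$-minimization,
\begin{equation}
\min_Z\|Z\|_{2,0}\quad s.t.\quad AZ=B,
\end{equation}
where $\|Z\|_{2,0}$ counts the nonzero rows $Z_i$ of $Z$. The usual substitute is $l_{2,p}$-minimization with $0<p\le1$,
\begin{equation}
\min_Z\|Z\|_{2,p}^p=\sum_i|Z_i|^p\quad s.t.\quad AZ=B,
\end{equation}
where $|\cdot|$ is the Euclidean norm. A model \emph{recovers} $X$ if $X$ is its only solution, and $X$ is \emph{$k$-sparse} if $\|X\|_{2,0}\le k$.

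Let $n\ge2k$. Recovering all $k$-sparse matrices requires $m\ge2k$ for every $r$, and recovering all those of rank $r$ requires
\begin{equation}\label{rank}
m\ge2k-r+1 .
\end{equation}
Thus each further channel saves only one measurement in the worst case. We show that $r$ channels can instead divide the excess $m-k$ by $r$. The rank is replaced by the following quantity.

\begin{definition}
Let $0<\gamma\le1$. For $X\ne0$, the \emph{run number} $q_\gamma(X)$ is the least number of intervals $I$ into which the row indices can be partitioned so that each interval satisfies
\begin{equation}\label{ind}
\Big|\sum_{i\in I}a_iX_i\Big|\ge\gamma\sum_{i\in I}|a_i|\,|X_i|\qquad\text{for all real }a_i .
\end{equation}
We put $q_\gamma(0)=0$.
\end{definition}

Condition (\ref{ind}) ignores zero rows and depends only on the directions of the other rows. In particular, multiplying the rows by real numbers never increases $q_\gamma$. If $X$ has $k$ nonzero rows, then $\lceil k/r\rceil\le q_\gamma(X)\le k$. The lower value is taken whenever every $r$ consecutive nonzero rows satisfy (\ref{ind}). This is a local and quantitative form of the common assumption that the nonzero rows are in general position.

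\begin{example}
Let $r=2$ and $k=20$. List the nonzero rows of $X$ in order and group them in pairs. If the two lines spanned by the rows of each pair meet at an angle of at least $60^\circ$, then $q_{1/2}(X)=10$. By Theorem \ref{exact} below, one matrix with $30$ rows recovers every such $X$. The bound (\ref{rank}) asks for $39$ rows.
\end{example}

\subsection{Related Work}

Peng, Yue and Li \cite{PYL} proved that, for $r=1$, the solutions of (2) solve (1) once $p$ is small enough. Wang and Peng \cite{WP} proved an equivalence for all $r$ when every $k$-sparse matrix is recoverable, which forces $m\ge2k$. They use the null space condition of Lai and Liu \cite{LL}, which does not depend on $r$. They also sought a computable threshold $p^*$, and proposed one in terms of the extreme nonzero eigenvalues of $A^TA$. That formula does not hold in general. If the null space is spanned by $(a,1,1)^T$ with $a>2$, then $l_p$-minimization recovers all $1$-sparse vectors only when $a^p<2$, while row operations can give these eigenvalues any positive values. Here we obtain computable thresholds by designing $A$. For Gaussian matrices and $r=1$, the dependence on $p$ is studied in \cite{WXT}.

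The bound (\ref{rank}) comes from the uniqueness condition $2k<\mathrm{spark}(A)-1+\mathrm{rank}(X)$ of Chen and Huo \cite{CH}, which Davies and Eldar \cite{DE} showed to be sharp. Rank aware methods are analysed in \cite{BD,DE,KWNS,PPT}, often for nonzero rows in general position. General position alone does not improve (\ref{rank}). Indeed, let every $m$ columns of $A$ be independent and let $m\le2k-r$. Then $r$ generic null vectors on $2k$ columns form a matrix whose $2k$ rows are in general position, and its two halves have the same measurements up to sign. This is why our matrices depend on $\gamma$.

Fewer measurements are known to suffice for random or generic coefficients. Wax and Ziskind \cite{WZ} proved almost sure identifiability beyond (\ref{rank}), and spatial coupling gives stable recovery of random signals \cite{DJM}. The closest results concern interleaved Reed--Solomon codes \cite{BKY,SSB}, which correct most error patterns with up to $rm/(r+1)$ nonzero rows. We reach the same ratio for every signal that satisfies an explicit condition. The algebraic decoder in Theorem \ref{exact} is the one used for those codes.

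Sections 3 and 4 adapt three ideas from coding theory: balancing a load along an expander \cite{AEL}, using derivatives at several points as in universally decodable matrices \cite{GV}, and decoding over local marginals \cite{FWK}.

\subsection{Main Contribution}

Write $k=\|X\|_{2,0}$ and $q=q_\gamma(X)$. We prove three results.

(I). The exact measurement threshold is $m=k+q$. Below it no decoder succeeds on all such $X$ (Theorem \ref{lower}). At the threshold, $l_{2,0}$-minimization and $l_{2,p}$-minimization with an explicit $p$ both succeed (Theorem \ref{exact}).

(II). For $m\ge k+q+\eps n$ there are explicit sparse matrices for which the equivalence holds up to an exponent of order $\eps^8/\ln(2/\gamma)$, independent of $n,m,k,r$ and $B$ (Theorem \ref{free}).

(III). For these matrices the common solution can be computed stably and in linear time (Theorem \ref{alg}).

Hence, for fixed $r$ and fixed $m/n$, stable and efficient recovery on every support extends to $k/m\to r/(r+1)$, whereas (\ref{rank}) stops at $1/2$. The three results are proved in Sections 2, 3 and 4 respectively.

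\subsection{Notation}

Let $[n]=\{1,\dots,n\}$ and $\|X\|=\max_i|X_i|$. The matrix $X_L$ agrees with $X$ on the rows in $L$ and is zero elsewhere. Throughout,
$$Q=\lceil5/\gamma\rceil^2,\qquad \lambda_i=Q^i,\qquad M_a(X)=\sum_i\lambda_i^aX_i\quad(a=0,1,\dots).$$
For $T>0$ and $0<p\le1$ we put
$$\phi(x)=\min(x/T,1)^p,\qquad \Phi(X)=\sum_i\phi(|X_i|).$$
The function $\phi$ is concave, nondecreasing and subadditive on $[0,\infty)$, and $\phi(cx)\ge c^p\phi(x)$ for $0<c\le1$. If $T\ge\|X\|$, then $T^p\Phi(X)=\|X\|_{2,p}^p$.

\section{EQUIVALENCE AT THE EXACT THRESHOLD}

We start with the lower bounds. The second one shows that, for $l_{2,0}$-minimization, no assumption on the directions of the rows leads below $k+k/r$.

\begin{theorem}\label{lower}
Let $A\in\R^{m\times n}$ be arbitrary.

(a) Let $\gamma<r^{-1/2}$, $k/r\le q\le k$ and $m<k+q\le n$. Then there are two different $k$-sparse matrices $X,X'\in\R^{n\times r}$ with run numbers at most $q$ and $AX=AX'$.

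(b) Let $n\ge2k$ and $m<k+k/r$, and let $g_1,\dots,g_n\in\R^r$ be any nonzero vectors. Then some matrix with rows $x_ig_i$, where $x\in\R^n$ has exactly $k$ nonzero entries, is not recovered by $l_{2,0}$-minimization.
\end{theorem}

\begin{proof}
(a) Choose a nonzero null vector $v$ of $A$ supported in $[k+q]$. Write $k=k_1+\dots+k_q$ with $1\le k_a\le r$, and cut $[k+q]$ into intervals of lengths $k_a+1$. Let $e_1,\dots,e_r$ be the standard basis of $\R^r$. If the $a$-th interval starts at $i$, let the rows of $X$ on it be
$$v_ie_1,\ Ce_2,\ \dots,\ Ce_{k_a},\ 0 .$$
Let the other rows be zero, and put $X'=X-ve_1^T$. Then $X'\ne X$ and $AX'=AX$. The matrix $X'$ vanishes at the first index of each interval, so both matrices are $k$-sparse. As $C\to\infty$, the normalized nonzero rows of either matrix in each interval tend to an orthonormal system. Such a system satisfies (\ref{ind}) with constant $r^{-1/2}$. So both run numbers are at most $q$ for large $C$.

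(b) Consider the matrices $V$ whose first $k$ rows are arbitrary, whose next $k$ rows are multiples of the corresponding $g_i$, and whose other rows vanish. They form a space of dimension $kr+k>mr$, so $AV=0$ for some such $V\ne0$. Start from $V_{\{k+1,\dots,2k\}}$ and insert rows $g_i$ with $i\le k$ until there are exactly $k$ nonzero rows. Call the result $X$. Then $X-V$ is another solution, and it is supported in $[k]$.
\end{proof}

The matching upper bound needs three lemmas. The first says that $q$ moments detect every matrix with $q$ runs, although it may have $qr$ nonzero rows.

\begin{lemma}\label{mom}
If $q\ge q_\gamma(X)$, then $\sum_{a=0}^{q-1}|M_a(X)|\ge\frac\gamma2\|X\|_{2,1}$.
\end{lemma}

\begin{proof}
We may assume $X\ne0$ and $q=q_\gamma(X)$. Let $I_0,\dots,I_{q-1}$ be the intervals of Definition 1, from left to right. Put
$$\beta_a=\sum_{b=1}^a\Big(\min I_b-\frac12\Big)\ge0,\qquad f(a,i)=ai-\beta_a .$$
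Let $i\in I_b$. The difference $f(a,i)-f(a-1,i)=i-\min I_a+\frac12$ is at least $\frac12$ for $a\le b$ and at most $-\frac12$ for $a>b$. Hence
$$f(b,i)\ge f(0,i)=0,\qquad f(a,i)\le f(b,i)-|a-b|/2 .$$
Put $Y_i=Q^{f(b,i)}X_i$ and consider $Q^{-\beta_a}M_a(X)=\sum_iQ^{f(a,i)}X_i$. By (\ref{ind}), the terms with $i\in I_a$ have a sum of norm at least $\gamma\sum_{i\in I_a}|Y_i|$. A term with $i\in I_b$ has norm at most $Q^{-|a-b|/2}|Y_i|$. Summing over $a$ gives
$$\sum_{a<q}Q^{-\beta_a}|M_a(X)|\ge\Big(\gamma-\frac2{\sqrt Q-1}\Big)\sum_i|Y_i|\ge\frac\gamma2\sum_i|X_i| .$$
Since $\beta_a\ge0$, the lemma follows.
\end{proof}

\begin{lemma}\label{loc}
Let $X,Z\in\R^{d\times r}$, $L\subseteq[d]$, $\delta\ge0$ and $|L|+q_\gamma(X)\le\mu\le d$. Suppose that $|M_a(Z-X)|\le\delta$ for $0\le a<\mu$ and $|Z_i|\le\delta$ for $i\notin L$. Then $\|Z-X\|\le Q^{4d\mu}\delta$.
\end{lemma}

\begin{proof}
If $\mu=0$, then $X=0$ and $L=\varnothing$, and the claim is clear. Let $\mu\ge1$, $R=Q^d$ and $W=Z_L-X$. For $a<\mu$ we have $|M_a(W)|\le(1+dR^{\mu-1})\delta\le R^\mu\delta$. If $P$ is monic of degree less than $\mu$ with all roots in $[0,R]$, the absolute values of its coefficients sum to at most $R^{2\mu}$. Therefore
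\begin{equation}\label{poly}
\Big|\sum_iP(\lambda_i)W_i\Big|\le R^{3\mu}\delta .
\end{equation}

Step 1: the rows outside $L$. Let $\Lambda(z)=\prod_{j\in L}(z-\lambda_j)$. Taking $P=z^a\Lambda$ with $a<q_\gamma(X)$ in (\ref{poly}) bounds the first $q_\gamma(X)$ moments of the matrix with rows $\Lambda(\lambda_i)X_i$. The run number of this matrix is at most $q_\gamma(X)$, and $|\Lambda(\lambda_i)|\ge1$ for $i\notin L$. By Lemma \ref{mom},
$$\sum_{i\notin L}|X_i|\le\frac{2d}\gamma R^{3\mu}\delta\le(R-1)R^{3\mu}\delta .$$
In particular, $|Z_i-X_i|\le R^{3\mu+1}\delta\le R^{4\mu}\delta$ for $i\notin L$.

Step 2: the rows in $L$. For $j\in L$ take $P=\Lambda/(z-\lambda_j)$. Then $|P(\lambda_j)|\ge1$, and $|P(\lambda_i)|\le R^{\mu-1}$ for all $i$. So (\ref{poly}) gives
\[|Z_j-X_j|\le R^{3\mu}\delta+R^{\mu-1}\sum_{i\notin L}|X_i|\le R^{4\mu}\delta .\qedhere\]
\end{proof}

The next lemma turns a count of rows into an inequality for $\Phi$. It makes no assumption on the sizes of the rows of $X$.

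\begin{lemma}\label{count}
Let $M=\|Z-X\|$ and $0<c\le1$. If $Z$ has at least $\ell$ rows of norm at least $cM$, then
$$\Phi(Z)-\Phi(X)\ge\big(\ell-\|X\|_{2,0}-\ell p\ln(e/c)\big)\,\phi(M).$$
\end{lemma}

\begin{proof}
Let $L$ index $\ell$ such rows and let $S$ be the support of $X$. Put $\Delta=2^p-c^p$, so that $\Delta\le p\ln(e/c)$. We bound $D_i=\phi(|Z_i|)-\phi(|X_i|)$ from below.

For $i\in L\setminus S$ we have $D_i\ge c^p\phi(M)\ge(1-\Delta)\phi(M)$. For $i\in L\cap S$, concavity gives
$$-D_i\le\phi(|Z_i|+M)-\phi(|Z_i|)\le\phi(cM+M)-\phi(cM)\le\Delta\phi(M).$$
For $i\in S\setminus L$, subadditivity gives $D_i\ge-\phi(M)$. The remaining $D_i$ are nonnegative. Now add these bounds and use $|L\setminus S|-|S\setminus L|=\ell-|S|$.
\end{proof}

\begin{theorem}\label{exact}
Let $m\le n$ and $A=(\lambda_i^a)_{0\le a<m,\ 1\le i\le n}$. For every $r$, every $X\in\R^{n\times r}$ with
$$\|X\|_{2,0}+q_\gamma(X)\le m$$
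is recovered by $l_{2,0}$-minimization, and by $l_{2,p}$-minimization whenever
$$0<p\le\frac1{5m^2n\ln Q}.$$
Moreover, $X$ can be computed from $AX$ with polynomially many arithmetic operations.
\end{theorem}

\begin{proof}
We may assume $X\ne0$. Put $k=\|X\|_{2,0}$, so that $k+1\le m$.

Step 1: equivalence. Let $AZ=AX$ and $M=\|Z-X\|>0$. Apply Lemma \ref{loc} with $d=n$ and $\mu=m$, where $L$ indexes the $k$ largest rows of $Z$. It shows that the next largest row has norm at least $Q^{-4mn}M$. Hence $\|Z\|_{2,0}>k$. Lemma \ref{count} with $\ell=k+1$ and large $T$ gives
$$\|Z\|_{2,p}^p-\|X\|_{2,p}^p\ge\big(1-mp(1+4mn\ln Q)\big)M^p>0 .$$

Step 2: computation. By solving linear systems, find a monic polynomial $\Lambda=\sum_jc_jz^j$ of least degree $\ell$ such that
$$\sum_jc_jM_{a+j}(X)=0\qquad(0\le a<m-\ell).$$
The moments that occur are rows of $AX$. The equations say that the first $m-\ell$ moments of the matrix with rows $\Lambda(\lambda_i)X_i$ vanish. The polynomial $\prod_{X_i\ne0}(z-\lambda_i)$ satisfies them, so $\ell\le k$ and $m-\ell\ge q_\gamma(X)$. By Lemma \ref{mom}, $\Lambda(\lambda_i)X_i=0$ for all $i$. Thus the roots of $\Lambda$ identify the support, and one more linear system gives $X$.
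\end{proof}

Theorems \ref{lower}(a) and \ref{exact} determine the threshold. For $\gamma<r^{-1/2}$, $k/r\le q\le k$ and $n\ge k+q$, the $k$-sparse matrices with at most $q$ runs require exactly $k+q$ measurements.

\section{AN EXPONENT INDEPENDENT OF THE DIMENSION}

The Vandermonde matrix is very badly conditioned, and its exponent tends to zero as $n$ grows. We now use its nodes only inside blocks of constant length, and connect the blocks by an expander.

Let $0<\eps<1$ and $h=\lceil44/\eps\rceil$. Suppose that $n\ge h^2$ and $\eps n<m\le n$. Put
$$d=h^2,\qquad N=\lceil n/d\rceil,\qquad t=\Big\lfloor\frac{m-\eps n/2}N\Big\rfloor,\qquad H=Q^{d^2},\qquad\sigma=H^{-9},\qquad\tau=\sigma^2 .$$
Since $N\le2n/d$, we have
\begin{equation}\label{par}
t\le d,\qquad N(t-10h)\ge m-\eps n/2-11hN\ge m-\eps n .
\end{equation}
Bipartite Ramanujan multigraphs of all sizes and degrees exist \cite{MSS} and can be constructed in deterministic polynomial time \cite{Co}. Splitting one into perfect matchings gives permutations $\pi_1,\dots,\pi_h$ of $[N]$ such that the sum of their permutation matrices has norm at most $2\sqrt h$ on vectors with zero sum.

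For $s\in[h]$ define the $t\times d$ matrix
$$K_s=\left(\frac\tau{(b+s)(\lambda_i+s)-\tau}\right)_{b\in[t],\ i\in[d]} .$$
We pad $X\in\R^{n\times r}$ with zero rows and cut it into consecutive blocks $X^1,\dots,X^N\in\R^{d\times r}$. The matrix $A_0\in\R^{Nt\times n}$ has $N$ groups of $t$ rows, defined by
\begin{equation}\label{A0}
(A_0X)^w=\sum_{s=1}^hK_sX^{\pi_s(w)},\qquad w\in[N].
\end{equation}
From now on $T>0$ is arbitrary and
\begin{equation}\label{pstar}
0<p\le p^*=\frac1{20h^8\ln Q}.
\end{equation}
With $c=\sigma^{2d+3}$ we have $\ln(e/c)\le20d^3\ln Q$, and so
\begin{equation}\label{small}
dp\ln(e/c)\le1 .
\end{equation}

For a block $V\in\R^{d\times r}$ and $j\ge1$, put $\xi_{s,j}(V)=\sum_i(\lambda_i+s)^{-j}V_i$. Expanding a geometric series gives
\begin{equation}\label{series}
(K_sV)_b=\sum_{j\ge1}\frac{\tau^j\xi_{s,j}(V)}{(b+s)^j}.
\end{equation}
Since $\sum_i\lambda_i^{-1}\le1$, we have $|\xi_{s,j}(V)|\le\|V\|$ and $\|K_sV\|\le\|V\|$.

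\begin{definition}
The \emph{order} $\nu_s(V)$ is the least $j\ge1$ that maximizes $\sigma^j|\xi_{s,j}(V)|$.
\end{definition}

Writing $\nu=\nu_s(V)$, the definition gives
\begin{equation}\label{order}
|\xi_{s,j}(V)|\le\sigma\|V\|\quad(j<\nu),\qquad
\tau^j|\xi_{s,j}(V)|\le\sigma^{j-\nu}\tau^\nu|\xi_{s,\nu}(V)|\quad(j>\nu).
\end{equation}
We shall count the orders of the blocks of $Z-X$ in two ways. The first inequality implies that high orders force $Z$ to have many large rows. The second implies that nonzero blocks can cancel in a group of $t$ measurements only if their orders add up to at least $t$. Both counts rest on an interpolation bound.

\begin{lemma}\label{frac}
Let $\mu_1,\dots,\mu_h\ge0$ be integers with sum $\mu\le d$.

(a) If $F(z)=\sum_s\sum_{j=1}^{\mu_s}y_{s,j}(z+s)^{-j}$ has real scalar or vector coefficients, then each coefficient satisfies $|y_{s,j}|\le H\max_{b\in[\mu]}|F(b)|$.

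(b) Let $X,Z\in\R^{d\times r}$, $\delta\ge0$ and $|L|+q_\gamma(X)\le\mu$. Suppose that $|\xi_{s,j}(Z-X)|\le\delta$ for all $s$ and all $j\le\mu_s$, and that $|Z_i|\le\delta$ for $i\notin L$. Then $\|Z-X\|\le H^8\delta$.
\end{lemma}

\begin{proof}
Put $D(z)=\prod_s(z+s)^{\mu_s}$.

(a) The polynomial $FD$ has degree less than $\mu$, and $D(b)\le(2d)^d$ for $b\in[\mu]$. On the circle $|z+s|=\frac12$, the Lagrange basis polynomials of the nodes $1,\dots,\mu$ have modulus at most $(2d)^d$, and $|D(z)|\ge2^{-d}$. So on this circle
$$|F(z)|\le d(8d^2)^d\max_b|F(b)|\le H\max_b|F(b)| .$$
The claim follows from $y_{s,j}=\frac1{2\pi\mathrm i}\oint F(z)(z+s)^{j-1}dz$.

(b) Divide the $i$-th rows of $X$ and $Z$ by $D(\lambda_i)\in[1,H^2]$, and call the results $\tilde X$ and $\tilde Z$. For $a<\mu$, the function $z^a/D(z)$ has a partial fraction expansion as in (a). Its values at $1,\dots,\mu$ lie in $[0,1]$, so its coefficients satisfy $|y_{s,j}|\le H$. Hence
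$$|M_a(\tilde Z-\tilde X)|=\Big|\sum_{s,j}y_{s,j}\,\xi_{s,j}(Z-X)\Big|\le dH\delta\le H^2\delta .$$
Lemma \ref{loc} gives $\|\tilde Z-\tilde X\|\le H^6\delta$. Undoing the division costs a factor of at most $H^2$.
\end{proof}

\begin{lemma}\label{block}
Let $X,Z\in\R^{d\times r}$, $V=Z-X$ and $\nu_s=\nu_s(V)$. Then for every $s$
\begin{equation}\label{lead}
\nu_s\le d,\qquad \tau^{\nu_s}|\xi_{s,\nu_s}(V)|\ge\sigma^{2d+1}\|V\| .
\end{equation}
Furthermore,
\begin{equation}\label{blockineq}
\Phi(Z)-\Phi(X)\ge\Big(\sum_s\nu_s-h-\|X\|_{2,0}-q_\gamma(X)\Big)\phi(\|V\|).
\end{equation}
\end{lemma}

\begin{proof}
We may assume $M=\|V\|>0$. Note that $H^8\sigma<1$.

Step 1: proof of (\ref{lead}). Suppose that $\sum_s(\nu_s-1)\ge d$, and choose $\mu_s\le\nu_s-1$ with sum $d$. By (\ref{order}), Lemma \ref{frac}(b) applies to the pair $(0,V)$ with $L=[d]$ and $\delta=\sigma M$. It gives $M<M$. Hence $\sum_s(\nu_s-1)<d$, and in particular $\nu_s\le d$.

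The same lemma, with $\mu_s=d$ for a single $s$, gives $\max_{j\le d}|\xi_{s,j}(V)|\ge\sigma M$. Therefore $\sigma^{\nu_s}|\xi_{s,\nu_s}(V)|\ge\sigma^{d+1}M$. Multiplying by $\sigma^{\nu_s}\ge\sigma^d$ proves (\ref{lead}).

Step 2: proof of (\ref{blockineq}). Let $L=\{i:|Z_i|>\sigma M\}$ and $\mu_s=\nu_s-1$. If $|L|+q_\gamma(X)\le\sum_s\mu_s$, then Lemma \ref{frac}(b) for the pair $(X,Z)$ again gives $M<M$. Thus
$$|L|\ge\sum_s\nu_s-h-q_\gamma(X)+1 .$$
Apply Lemma \ref{count} with $\ell=|L|$. By (\ref{small}), $\ell p\ln(e/\sigma)\le1$, and (\ref{blockineq}) follows.
\end{proof}

\begin{lemma}\label{check}
For any blocks $V^{(1)},\dots,V^{(h)}\in\R^{d\times r}$,
\begin{equation}\label{checkineq}
\sum_s\nu_s(V^{(s)})\,\phi(\|V^{(s)}\|)+t\,\phi\Big(\Big\|\sum_sK_sV^{(s)}\Big\|\Big)\ge(t-1)\max_s\phi(\|V^{(s)}\|).
\end{equation}
\end{lemma}

\begin{proof}
We may assume $M=\max_s\|V^{(s)}\|>0$. Put $\nu_s=\nu_s(V^{(s)})$ and $J=\{s:\|V^{(s)}\|\ge cM\}$. By (\ref{small}) we have $tc^p\ge t-1$, so it suffices to bound the left side below by $t\phi(cM)$. If $\sum_{s\in J}\nu_s\ge t$, the first term does this.

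Otherwise put
$$F(z)=\sum_{s\in J}\sum_{j=1}^{\nu_s}\frac{\tau^j\xi_{s,j}(V^{(s)})}{(z+s)^j},\qquad G=\max_{s\in J}\tau^{\nu_s}|\xi_{s,\nu_s}(V^{(s)})| .$$
By Lemma \ref{frac}(a), $|F(b)|\ge G/H$ for some $b\in[t]$. By (\ref{series}) and (\ref{order}), row $b$ of $\sum_{s\in J}K_sV^{(s)}$ differs from $F(b)$ by at most $2h\sigma G$. So its norm is at least $\sigma G$, and $\sigma G\ge cM/\sigma$ by (\ref{lead}). The blocks outside $J$ contribute at most $hcM$. Hence $\|\sum_sK_sV^{(s)}\|\ge cM$, and the second term gives the bound.
\end{proof}

Inequality (\ref{blockineq}) involves one block, and (\ref{checkineq}) involves one group of measurements. We can therefore combine them for a convex relaxation of (2), which Section 4 will use.

A \emph{local law} $P$ consists of finitely supported probability measures $P_u$ on $\R^{d\times r}$ for $u\in[N]$, and $P^w$ on $(\R^{d\times r})^h$ for $w\in[N]$. Let $P^w_s$ be the $s$-th marginal of $P^w$. For data $B_0\in\R^{Nt\times r}$, the cost of $P$ is
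$$\mathcal C(P)=\sum_u\E_{P_u}\Phi(Z)+t\sum_w\E_{P^w}\phi\Big(\Big\|\sum_sK_sZ^{(s)}-B_0^w\Big\|\Big)+2d\sum_{w,s}\|P^w_s-P_{\pi_s(w)}\|_1 .$$
A matrix with blocks $Z^1,\dots,Z^N$ defines a local law made of point masses, for which the last sum vanishes.

\begin{proposition}\label{main}
Let $\|X\|_{2,0}+q_\gamma(X)\le m-\eps n$. For every $B_0$ and every local law $P$, the numbers $\rho_u=\E_{P_u}\phi(\|Z-X^u\|)$ satisfy
$$\sum_u\rho_u\le\mathcal C(P)-\Phi(X)+t\mathcal N,\qquad\text{where }\ \mathcal N=\sum_w\phi(\|(A_0X-B_0)^w\|).$$
\end{proposition}

\begin{proof}
Put $\omega_u=\|X^u\|_{2,0}+q_\gamma(X^u)\le2d$. Cutting $X$ into blocks adds at most $N$ intervals. So (\ref{par}) gives $\sum_u\omega_u\le N(t-10h+1)$.

Step 1: double counting. Put $f_{u,s}=\E_{P_u}[\nu_s(Z-X^u)\,\phi(\|Z-X^u\|)]$. Taking expectations in (\ref{blockineq}) gives
\begin{equation}\label{one}
\sum_u\E_{P_u}\Phi(Z)-\Phi(X)\ge\sum_{u,s}f_{u,s}-\sum_u(h+\omega_u)\rho_u .
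\end{equation}
Next take the expectation of (\ref{checkineq}) under $P^w$, with $V^{(s)}=Z^{(s)}-X^{\pi_s(w)}$. Use $\E\max\ge\max\E$ and the subadditivity of $\phi$. Then replace each $P^w_s$ by $P_{\pi_s(w)}$. This costs at most $2d\|P^w_s-P_{\pi_s(w)}\|_1$, because $\nu_s\phi$ and $(t-1)\phi$ take values in $[0,d]$. When we sum over $w$, each pair $(u,s)$ occurs once, and we obtain
\begin{equation}\label{two}
\sum_{u,s}f_{u,s}+\mathcal C(P)-\sum_u\E_{P_u}\Phi(Z)+t\mathcal N\ge(t-1)\sum_w\max_s\rho_{\pi_s(w)} .
\end{equation}
Adding (\ref{one}) and (\ref{two}) yields
\begin{equation}\label{three}
\mathcal C(P)-\Phi(X)+t\mathcal N\ge(t-1)\sum_w\max_s\rho_{\pi_s(w)}-\sum_u(h+\omega_u)\rho_u .
\end{equation}

Step 2: expansion. For nonempty $U\subseteq[N]$, let $\Gamma(U)=\bigcup_s\pi_s^{-1}(U)$. The vector with entries $h^{-1}|\{s:\pi_s(w)\in U\}|$ has support $\Gamma(U)$, sum $|U|$, and squared norm at most $|U|^2/N+4|U|/h$. The Cauchy--Schwarz inequality gives Tanner's bound \cite{Ta},
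$$|\Gamma(U)|\ge\frac{|U|}{|U|/N+4/h}.$$
The two bounds on the weights give
$$\Big(\frac{|U|}N+\frac4h\Big)\sum_{u\in U}\omega_u\le(t-10h+1)|U|+8h|U| .$$
Thus $\sum_{u\in U}\omega_u\le(t-2h+1)|\Gamma(U)|$. Since $|U|\le|\Gamma(U)|$ and $h\ge3$,
$$\sum_{u\in U}(h+1+\omega_u)\le(t-1)|\Gamma(U)| .$$
Apply this to $U=\{u:\rho_u>x\}$ and integrate over $x>0$. It follows that the right side of (\ref{three}) is at least $\sum_u\rho_u$.
\end{proof}

\begin{theorem}\label{free}
Let $0<\eps<1$, $h=\lceil44/\eps\rceil$, $n\ge h^2$ and $\eps n<m\le n$. Let $A\in\R^{m\times n}$ be any matrix whose rows include those of $A_0$. For every $r$, every $X\in\R^{n\times r}$ with
\begin{equation}\label{class}
\|X\|_{2,0}+q_\gamma(X)\le m-\eps n
\end{equation}
is recovered by $l_{2,0}$-minimization, and by $l_{2,p}$-minimization whenever $0<p\le1/(20h^8\ln Q)$. More precisely, for such $p$ and all $Z\in\R^{n\times r}$,
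\begin{equation}\label{growth}
\|Z-X\|_{2,p}^p\le h^2\big(\|Z\|_{2,p}^p-\|X\|_{2,p}^p\big)+h^4\|AZ-AX\|_{2,p}^p .
\end{equation}
\end{theorem}

\begin{proof}
Apply Proposition \ref{main} to $B_0=A_0X$ and the point masses defined by $Z$, with $T$ larger than all norms that occur. Multiplying by $T^p$ gives
$$\sum_u\|Z^u-X^u\|^p\le\|Z\|_{2,p}^p-\|X\|_{2,p}^p+t\|A_0(Z-X)\|_{2,p}^p .$$
Each block has $d=h^2$ rows and $t\le d$, so (\ref{growth}) follows. For $AZ=AX$, it shows that $X$ is the only solution of (2). Letting $p\to0$ in (\ref{growth}) gives the same for (1).
\end{proof}

Some dependence of $p^*$ on $\eps$ is necessary. For $m=\lceil3\eps n\rceil$, condition (\ref{class}) covers all $\eps n$-sparse vectors. Recovering all $k$-sparse vectors by $l_p$-minimization requires $m\ge c_1pk\ln(n/(c_2k))$ with absolute constants $c_1,c_2>0$ \cite{FPRU}. This forces $p\to0$ as $\eps\to0$.

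\section{STABLE RECOVERY IN LINEAR TIME}

In this section $\eps$, $\gamma$ and $r$ are fixed, and constants may depend on them. At least $\eps n/2$ rows of $A$ are still unused. We fill them with a standard matrix that corrects a small number of outliers.

The lossless expanders of \cite{CRVW} and the sparse matching pursuit of \cite{BIR} (see also \cite[Section 13.4]{FR}) give the following fact. There are constants $0<\alpha\le1$ and $C_0$ such that, for all large $n$, one can construct in polynomial time a $0/1$ matrix $A'$ with $n$ columns, at most $\eps n/2$ rows and at most $C_0$ ones per column, which has this property. If $v$ has at most $\alpha n$ nonzero entries, then from $A'v+e$ one can compute, in $O(jn)$ operations, a vector $\hat v$ with
$$\|\hat v-v\|_1\le2^{-j}\|v\|_1+C_0\|e\|_1 .$$

We apply this fact column by column and treat small entries as noise. Suppose that, outside at most $\alpha n$ rows, all entries of $W\in\R^{n\times r}$ have absolute value at most $T$. Then from $A'W+E$ we obtain $\hat W$ with
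\begin{equation}\label{clean}
\|\hat W-W\|_{2,1}\le2^{-j}r\|W\|_{2,1}+C_1(nT+\|E\|_{2,1}),\qquad C_1=r(C_0+1)^2 .
\end{equation}

Let $A\in\R^{m\times n}$ consist of $A_0$, $A'$ and zero rows. It can be constructed in deterministic polynomial time. Its entries lie in $[0,1]$, and each column has $O(1)$ nonzero entries. Hence $\|AW\|_{2,1}=O(\|W\|_{2,1})$, and a deviation from exact sparsity can be counted as noise.

\begin{theorem}\label{alg}
There are a constant $C$ and a deterministic algorithm with the following property for all large $n$. Let $X$ satisfy (\ref{class}), and let $\|B-AX\|_{2,1}\le\eta$ with $\eta>0$. Given $B$ and $\eta$, the algorithm returns $\hat X$ with
$$\|\hat X-X\|_{2,1}\le C\eta$$
in $O\big(n\log(2+\|B\|_{2,1}/\eta)\big)$ arithmetic operations.
\end{theorem}

\begin{proof}
Fix $p$ as in (\ref{pstar}) with $1/p$ an integer, and put
$$\beta=\frac1{8C_1},\qquad\zeta=\frac\alpha{6hd^2},\qquad\kappa=\beta\zeta^{1/p}.$$
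Let $B_0$ and $B'$ be the parts of $B$ that belong to $A_0$ and $A'$. By concavity and $N\le n$, every $E\in\R^{Nt\times r}$ satisfies
\begin{equation}\label{jensen}
\sum_w\phi(\|E^w\|)\le n\Big(\frac{\|E\|_{2,1}}{nT}\Big)^p .
\end{equation}

Step 1: there is a constant $C_2$ with $\|X\|_{2,1}\le C_2\|AX\|_{2,1}$. If $AX=0$, then $X=0$ by Theorem \ref{free}. Otherwise take $T=(d^2/\alpha)^{1/p}\|AX\|_{2,1}/n$. Apply Proposition \ref{main} to the data $A_0X$ and the point masses at zero. With (\ref{jensen}), it gives $\sum_u\phi(\|X^u\|)\le\alpha n/d$. So at most $\alpha n$ rows of $X$ have norm greater than $T$. Now use (\ref{clean}) with $W=X$ and $E=-A'X$. The input is zero, so $\hat W=0$. Letting $j\to\infty$ proves the claim.

In Steps 2 to 4 we suppose that $Y$ and $\theta$ are known and satisfy
\begin{equation}\label{inv}
\|Y-X\|_{2,1}\le\theta n,\qquad \eta\le\kappa\theta n .
\end{equation}
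We compute $Y^+$ with $\|Y^+-X\|_{2,1}\le\theta n/2$ in $O(n)$ operations.

Step 2: a finite convex program. Take $T=\beta\theta$. Let $\mathcal G$ be a fixed finite $\kappa$-net of the ball of radius $1/\zeta$ in $(\R^{d\times r},\|\cdot\|)$. Consider the local laws in which $P_u$ is supported on $Y^u+\theta\mathcal G$ and $P^w$ on the corresponding product. By (\ref{jensen}) and (\ref{inv}), $\mathcal N\le\zeta n$.

Let $\bar X^u$ be a point of $Y^u+\theta\mathcal G$ nearest to $X^u$. At most $\zeta n$ blocks have $\|X^u-Y^u\|>\theta/\zeta$. Every other block has $\phi(\|\bar X^u-X^u\|)\le\zeta$. Hence $\sum_u\phi(\|\bar X^u-X^u\|)\le2\zeta n$. By subadditivity, the point masses defined by $\bar X$ have cost at most
\begin{equation}\label{opt}
\Phi(X)+t\mathcal N+2(d+th)\zeta n .
\end{equation}

Step 3: solving the program. The cost is a convex function on a product of $2N$ simplices of bounded dimension. Its subgradients can be chosen with bounded entries and computed in $O(N)$ operations. Its Lipschitz constant and the diameter of its domain are thus $O(\sqrt N)$. So $j$ steps of the projected subgradient method reach the minimum within $O(N/\sqrt j)$. The values of $\phi$ are needed only to a fixed accuracy. Therefore $O(n)$ operations yield a local law whose cost is within $\zeta n$ of the minimum. By (\ref{opt}) and Proposition \ref{main}, it satisfies
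$$\sum_u\rho_u\le(1+2t+2d+2th)\zeta n\le3dh\zeta n=\frac{\alpha n}{2d}.$$

Step 4: rounding. Let $\tilde Z^u$ be an entrywise median of $P_u$, and discard the padding rows. If $\rho_u<\frac12$, then more than half the mass of $P_u$ lies within distance $T$ of $X^u$. In that case all entries of $X^u-\tilde Z^u$ have absolute value at most $T$. The other blocks contain at most $\alpha n$ rows in total. Also $\|X-\tilde Z\|_{2,1}\le(1+r/\zeta)\theta n$.

Apply (\ref{clean}) to $W=X-\tilde Z$, with input $B'-A'\tilde Z$ and a sufficiently large constant $j$. Since $\eta\le nT$, the matrix $Y^+=\tilde Z+\hat W$ satisfies
$$\|Y^+-X\|_{2,1}\le\theta n/4+2C_1nT=\theta n/2 .$$

Step 5: iteration. Start with $Y=0$ and $\theta n=C_2(\|B\|_{2,1}+\eta)$. By Step 1, the first inequality of (\ref{inv}) holds. As long as the second one holds, replace $(Y,\theta)$ by $(Y^+,\theta/2)$. This stops after $O(\log(2+\|B\|_{2,1}/\eta))$ rounds, and then $\|Y-X\|_{2,1}\le\theta n<\eta/\kappa$.
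\end{proof}

For typical directions, a constant $\gamma$ serves all supports at once. The next corollary matches Theorem \ref{lower}(b) up to the term $2\eps n$.

\begin{corollary}\label{typical}
For all $r$ and $\eps$ there is $\gamma>0$ with the following property. Let $g_1,\dots,g_n$ be independent and uniform on the unit sphere of $\R^r$. With probability at least $1-e^{-n}$, Theorems \ref{free} and \ref{alg} apply simultaneously to all $k$-sparse matrices with rows $x_ig_i$, provided that $k+\lceil k/r\rceil\le m-2\eps n$.
\end{corollary}

\begin{proof}
Let $\delta$ be the probability that $g_1,\dots,g_r$ violate (\ref{ind}). It tends to zero with $\gamma$. Cut a given support into consecutive groups of $r$ indices, the last one possibly shorter. The groups violate (\ref{ind}) independently, each with probability at most $\delta$. So the probability that some support has at least $\eps n/r$ bad groups is at most $4^n\delta^{\eps n/r}$. For small $\gamma$ this is at most $e^{-n}$. Outside this event, splitting the bad groups into single rows gives $q_\gamma(X)\le\lceil k/r\rceil+\eps n$.
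\end{proof}

The last example shows that the design of $A$ is essential.

\begin{example}
Let $A$ be a Gaussian matrix with $m\le2k-r$ and $n\ge2k$. The null space of its first $2k$ columns has a rotation invariant law and dimension at least $r$. So one can choose in it the columns of a random $2k\times r$ matrix $V$ whose law is standard Gaussian. The two halves of $V$, taken with opposite signs, are different $k$-sparse matrices with equal measurements. By the proof of Corollary \ref{typical}, both have run number at most $\lceil k/r\rceil+2\eps k$ with probability at least $1-e^{-2k}$. On these signals a Gaussian matrix therefore still needs $2k-r+1$ rows, while Theorem \ref{exact} needs at most $k+\lceil k/r\rceil+2\eps k$.
\end{example}

\section{CONCLUSION}

Jointly $k$-sparse matrices with at most $q$ runs need exactly $k+q$ measurements. With $r$ channels and locally independent rows, this number is $k+\lceil k/r\rceil$. The equivalence of $l_{2,p}$- and $l_{2,0}$-minimization holds down to this threshold, with an explicit exponent that does not depend on the data. With $\eps n$ more measurements, the exponent and the noise amplification are independent of the dimensions, and recovery takes linear time.

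The constants in Theorem \ref{alg} are very large, so the algorithm is not proposed for practical use. The term $\eps n$ also limits Theorems \ref{free} and \ref{alg}, for fixed $\eps$, to sparsity proportional to $n$. It remains open how large the exponent can be, and how small the noise amplification, when $m$ is close to $k+k/r$ and $k$ is much smaller than $n$.

\begin{thebibliography}{99}
\bibitem{AEL} N. Alon, J. Edmonds and M. Luby. Linear time erasure codes with nearly optimal recovery. FOCS, 1995.
\bibitem{BIR} R. Berinde, P. Indyk and M. Ru\v zi\'c. Practical near-optimal sparse recovery in the $L_1$ norm. Allerton Conference, 2008.
\bibitem{BD} J. D. Blanchard and M. E. Davies. Recovery guarantees for rank aware pursuits. IEEE Signal Process. Lett. 19, 2012.
\bibitem{BKY} D. Bleichenbacher, A. Kiayias and M. Yung. Decoding of interleaved Reed Solomon codes over noisy data. ICALP, 2003.
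\bibitem{CRVW} M. Capalbo, O. Reingold, S. Vadhan and A. Wigderson. Randomness conductors and constant-degree lossless expanders. STOC, 2002.
\bibitem{CH} J. Chen and X. Huo. Theoretical results on sparse representations of multiple-measurement vectors. IEEE Trans. Signal Process. 54, 2006.
\bibitem{Co} M. B. Cohen. Ramanujan graphs in polynomial time. FOCS, 2016.
\bibitem{DE} M. E. Davies and Y. C. Eldar. Rank awareness in joint sparse recovery. IEEE Trans. Inform. Theory 58, 2012.
\bibitem{DJM} D. L. Donoho, A. Javanmard and A. Montanari. Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. IEEE Trans. Inform. Theory 59, 2013.
\bibitem{FWK} J. Feldman, M. J. Wainwright and D. R. Karger. Using linear programming to decode binary linear codes. IEEE Trans. Inform. Theory 51, 2005.
\bibitem{FPRU} S. Foucart, A. Pajor, H. Rauhut and T. Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. J. Complexity 26, 2010.
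\bibitem{FR} S. Foucart and H. Rauhut. A Mathematical Introduction to Compressive Sensing. Birkh\"auser, 2013.
\bibitem{GV} A. Ganesan and P. O. Vontobel. On the existence of universally decodable matrices. IEEE Trans. Inform. Theory 53, 2007.
\bibitem{KWNS} J. Kim, J. Wang, L. T. Nguyen and B. Shim. Joint sparse recovery using signal space matching pursuit. arXiv:1912.12804.
\bibitem{LL} M.-J. Lai and Y. Liu. The null space property for sparse recovery from multiple measurement vectors. Appl. Comput. Harmon. Anal. 30, 2011.
\bibitem{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families IV: bipartite Ramanujan graphs of all sizes. SIAM J. Comput. 47, 2018.
\bibitem{PYL} J. Peng, S. Yue and H. Li. NP/CLP equivalence: a phenomenon hidden among sparsity models for information processing. arXiv:1501.02018.
\bibitem{PPT} A. Petrosyan, K. Pieper and H. Tran. Orthogonally weighted $\ell_{2,1}$ regularization for rank-aware joint sparse recovery: algorithm and analysis. arXiv:2311.12282.
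\bibitem{SSB} G. Schmidt, V. R. Sidorenko and M. Bossert. Collaborative decoding of interleaved Reed--Solomon codes and concatenated code designs. IEEE Trans. Inform. Theory 55, 2009.
\bibitem{Ta} R. M. Tanner. Explicit concentrators from generalized $N$-gons. SIAM J. Algebraic Discrete Methods 5, 1984.
\bibitem{WP} C. Wang and J. Peng. Analysis of the equivalence relationship in joint sparse recovery. arXiv:1701.01850.
\bibitem{WXT} M. Wang, W. Xu and A. Tang. On the performance of sparse recovery via $\ell_p$-minimization $(0\le p\le1)$. arXiv:1011.5936.
\bibitem{WZ} M. Wax and I. Ziskind. On unique localization of multiple sources by passive sensor arrays. IEEE Trans. Acoust. Speech Signal Process. 37, 1989.
\end{thebibliography}
\end{document}
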